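\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vres}{{v_\mathrm{res}}}
\newcommand{\vthr}{{v_\mathrm{thr}}}
\newcommand{\vmid}{{v_\mathrm{mid}}}
\newcommand{\Xr}{x_\mathrm{r}}
\newcommand{\Xt}{x_\mathrm{t}}
\newcommand{\taum}{{\tau_\mathrm{m}}}
\newcommand{\LFP}{\mathcal{L}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\bsig}{\bar{\sigma}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bk}[2]{\langle #1|#2\rangle}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A speed limit for the spectral firing rate equation of leaky integrate-and-fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Expanding the membrane potential density in the instantaneous eigenfunctions of the Fokker-Planck operator is a standard route to firing rate equations for spiking networks.
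Their use outside equilibrium presumes that the true rate is approached as more modes are retained.
Here we determine when this happens for leaky integrate-and-fire neurons without refractory period or lower barrier.
The population starts from a stationary state, and the mean input avoids the midpoint between reset and threshold.
Two conditions emerge.
The input variance must not decay faster than $e^{-2t/\taum}$, and it must stay above one half of its own low-pass filtered value.
If both hold strictly, the truncated equations converge, also in recurrent networks of any coupling strength that interact through filtered rates.
If either is strictly violated, then for a generic continuously differentiable input the truncated rates are unbounded as modes are added, although the true rate is bounded.
The first failure can occur for modulations of arbitrarily small amplitude.
Both are removed by computing the modes at the initial mean and at the filtered variance.
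The resulting equations converge for every Lipschitz input with positive variance whose mean does not start at the midpoint.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Macroscopic laws for a many-body system are often obtained by keeping only the slow modes of its microscopic density.
For a homogeneous population of spiking neurons, under diffusion and mean-field approximations, this is the density $p(v,t)$ of the membrane potential \cite{Abbott1993,Knight1996,Brunel1999}.
Measuring time in units of the membrane time constant $\taum$, a leaky integrate-and-fire (LIF) neuron follows
\begin{equation}
dV=[\mu(t)-V]\,dt+\sigma(t)\,dW
\label{eq:Langevin}
\end{equation}
until $V$ reaches the threshold $\vthr$.
It then fires and restarts at once from $\vres<\vthr$.
If $p$ is extended by zero above threshold, the absorbing and reset conditions are contained in the distributional Fokker-Planck equation
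\begin{equation}
\partial_t p=\LFP_t\,p-\nu(t)\,\Delta ,\qquad p=0\ \text{ for } v>\vthr .
\label{eq:FP}
\end{equation}
Here $\LFP_t=\partial_v(v-\mu)+\frac12\sigma^2\partial_v^2$, $\Delta=\delta_{\vthr}-\delta_{\vres}$, and $\nu$ is the firing rate.
In a network, $\mu$ and $\sigma^2$ depend in turn on $\nu$.

The spectral approach \cite{Knight1996,Knight2000,Mattia2002} writes $p=\sum_n a_n\phi_n$ in the eigenfunctions belonging to the current values of $\mu$ and $\sigma$.
With eigenvalues $\lambda_n$, adjoint eigenfunctions $\psi_n$ and modes of unit flux, one formally obtains the firing rate equation
\begin{equation}
\dot a_n=\lambda_n a_n+\sum_m\bk{\partial_t\psi_n}{\phi_m}\,a_m ,\qquad \nu=\sum_n a_n .
\label{eq:ERE}
\end{equation}
The amplitude $a_0$ of the stationary mode is the gain function $\Phi(\mu,\sigma)$.
Truncations of this and of related expansions underlie many low-dimensional rate models \cite{Schaffer2013,Mattia2016,Augustin2017,Pietras2020,Vinci2025}.

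Vinci and Mattia \cite{Vinci2021} extracted the eigenvalues and the couplings to the stationary mode from the inter-spike interval (ISI) density and from the linear response.
They argued that these equilibrium coefficients also describe the system far from equilibrium, because the basis moves with the input.
To our knowledge, no theorem has established that the truncations of \EqRef{eq:ERE} approach the solution of \EqRef{eq:FP} when the input changes in time.
Even for a constant input, a recent rigorous study lists the completeness of the modes among the gaps of the theory \cite{Falorsi2026}.

We therefore ask for which inputs the firing rate equation is valid.
We consider populations that start from a stationary state, with a mean input that avoids $\vmid=(\vres+\vthr)/2$.
The answer then depends only on the variance and on its filtered version,
\begin{equation}
\frac{d\Sigma^2}{dt}=2(\sigma^2-\Sigma^2),\qquad \Sigma(0)=\sigma(0).
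\label{eq:Sigma}
\end{equation}
The truncations converge if, with some margin,
\begin{equation}
\frac{d\sigma^2}{dt}>-2\sigma^2\qquad\text{and}\qquad \sigma^2>\frac{\Sigma^2}{2}.
\label{eq:Domain}
\end{equation}
They diverge for a generic $C^1$ input that reverses either inequality at some time.
We also give a different motion of the basis for which no condition of this kind is needed.
The proofs match the truncated dynamics with a diffusion that has no threshold and is driven by the discarded modes.

\section{The firing rate equation in a moving basis}

Throughout, the input $(\mu,\sigma)$ is Lipschitz on $[0,T]$ with $\sigma>0$.
For $t\le0$ it is constant, and the population has the stationary density $p_0$ and rate $\Phi$.
We compute the modes at a working point $\theta(t)=(\bmu,\bsig)$, which is Lipschitz and equals the input for $t\le 0$.
The usual choice $\theta=(\mu,\sigma)$ is called the \emph{instantaneous basis}.
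We assume that $\theta(t)$ stays inside a compact rectangle $K$ on which $\bsig>0$ and $\bmu\ne\vmid$.

The constants $c,C>0$, and those implied by $O$, $\lesssim$ and $\asymp$, do not depend on time, on mode indices or on the truncation.
The pairing $\bk{\cdot}{\cdot}$ is bilinear.

\subsection{Eigenvalues from the ISI density}

Let $x=(v-\bmu)/\bsig$, with values $\Xt$ and $\Xr$ at threshold and reset.
Let $\psi(x,s)=H_{-s}(-x)$ be the Hermite function \cite{Lebedev}.
It is entire in $s$ and grows at most like a power as $x\to-\infty$.
For $\re s>0$ it is given by
\begin{equation}
\Gamma(s)\,\psi(x,s)=\int_0^\infty z^{s-1}e^{-z^2+2xz}\,dz .
\label{eq:Mellin}
\end{equation}
The function $\Psi(s)=\Psi_\theta(v,s)=\bsig^{-s}\psi(x,s)$ satisfies $\LFP_\theta^\dagger\Psi=s\Psi$ and
\begin{equation}
\partial_{\bmu}\Psi=-\partial_v\Psi=-2s\,\Psi(s+1),\qquad
\partial_{\bsig}\Psi=-\frac{\bsig}{2}\partial_v^2\Psi=-2\bsig\, s(s+1)\Psi(s+2).
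\label{eq:Shift}
\end{equation}
The Laplace transform of the ISI density is $\rho(s)=\psi(\Xr,s)/\psi(\Xt,s)$ \cite{Siegert1951}.
The eigenvalues are the zeros of \cite{Pietras2020,Vinci2021}
\begin{displaymath}
D(s)=D_\theta(s)=\bk{\Psi(s)}{\Delta}=\Psi(\vthr,s)\,[1-\rho(s)] .
\end{displaymath}
Put $k=\sqrt{1-2s}$, $\ell=\Xt-\Xr$ and $\xi=(\Xr^2-\Xt^2)/2$.
Note that $\xi$ has the sign of $\bmu-\vmid$.
The following description is derived in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:spectrum}
Uniformly for $\theta\in K$, the zeros of $D$ form three disjoint families.

(a) A bounded \emph{block} that contains $0$ and has constant total multiplicity.

(b) Simple \emph{real modes} $\lambda_n=-2n+O(\sqrt n)$, $n\ge n_0$, with $\lambda_n-\lambda_{n+1}=2+O(n^{-1/2})$ and
\begin{equation}
\nabla_\theta\lambda_n=\frac{2k_n}{\pi}\left[\nabla_\theta\Xt+P(k_n\ell)\nabla_\theta\ell\right]+O(1),\qquad
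P(y)=\re\frac{1}{e^{iy-\xi}-1}.
\label{eq:Grad}
\end{equation}

(c) Only if $\xi>0$, pairs of simple \emph{complex modes} $\lambda_j$, $j\ge j_0$, with $k_j=(2\pi j\pm i\xi)/\ell+O(1/j)$ and $\nabla_\theta\lambda_j=O(j^2)$.
\end{lemma}

We take $n_0$ and $j_0$ large.
The index $j$ always denotes a complex mode.

\subsection{Truncations and coupling terms}

The $N$-th truncation keeps the block, the real modes $n\le N$, and the pairs with $\re\lambda_j>-8N$ somewhere in $K$.
Keeping finitely many more pairs changes nothing below.
Eigenvalues in the block may collide, and the coefficients of \EqRef{eq:ERE} are then singular \cite{Falorsi2026}.
We use coordinates that remain regular.

Let $\varphi(s)$ solve $(\LFP_\theta-s)\varphi=\Delta$ and vanish above threshold, so that $\phi_n=\varphi(\lambda_n)$ has unit flux.
A truncated state is a rational function $R(s)$ that vanishes at infinity and has poles only at the kept zeros of $D$, of order at most their multiplicity.
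For simple zeros, $R=\sum a_n/(s-\lambda_n)$.
The corresponding density and firing rate are
\begin{equation}
p_N=\frac1{2\pi i}\oint R(s)\varphi(s)\,ds,\qquad
\nu_N=\kappa\lim_{s\to\infty}sR(s)=\kappa\sum_n a_n,\qquad \kappa=\frac{\sigma^2}{\bsig^2}.
\label{eq:pN}
\end{equation}
Below the reset, the Wronskian of $e^{x^2}\varphi$ and $\Psi$ is a multiple of $D$.
Since $DR$ is entire, $p_N$ decays like $e^{-x^2}$ times a power.
For $s$ outside the contour, applying $\LFP_\theta-s$ to $(2\pi i)^{-1}\oint R(z)\varphi(z)\,dz/(z-s)$ gives $p_N-R(s)\Delta$.
Hence
\begin{equation}
\bk{\Psi(s)}{p_N}=D(s)R(s).
\label{eq:Overlap}
\end{equation}
In particular $\psi_n=\Psi(\lambda_n)/D'(\lambda_n)$, as in \cite{Vinci2021,Falorsi2026}.

Consider the residual $r=\partial_tp_N-\LFP_tp_N+\nu_N\Delta$.
By \EqRef{eq:Shift},
\begin{equation}
(\partial_t+\LFP_t^\dagger)\Psi=s\Psi+\alpha\,\partial_{\bmu}\Psi+\beta\,\partial_{\bsig}\Psi,\qquad
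\alpha=\dot{\bmu}+\bmu-\mu,\qquad \beta=\dot{\bsig}+\bsig-\sigma^2/\bsig .
\label{eq:AlphaBeta}
\end{equation}
Therefore $\bk{\Psi(s)}{r}=D(s)h(s)$, where
\begin{equation}
h=\partial_tR-sR+\nu_N+\frac{\partial_tD}{D}R
-\alpha\frac{\partial_{\bmu}D}{D}R(s+1)-\beta\frac{\partial_{\bsig}D}{D}R(s+2).
\label{eq:h}
\end{equation}
The truncated equation requires that $r$ have no component on the kept modes, that is, that $h$ be regular at the kept eigenvalues.
Its initial condition is $R=\Phi/s$.
Taking residues at simple eigenvalues gives
\begin{equation}
\dot a_n=\lambda_na_n+\sum_{m\ \mathrm{kept}}M_{nm}a_m,\qquad
M_{nm}=\frac{\dot\lambda_n}{d}-\frac{\alpha\,\partial_{\bmu}\lambda_n}{d+1}-\frac{\beta\,\partial_{\bsig}\lambda_n}{d+2}\quad(m\ne n),
\label{eq:Trunc}
\end{equation}
with $d=\lambda_n-\lambda_m$.
The singularities at $d=-1,-2$ are removable by \EqRef{eq:Shift}.
In the instantaneous basis this is exactly the truncation of \EqRef{eq:ERE}, and
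\begin{equation}
M_{nm}=\bk{\partial_t\psi_n}{\phi_m}=\frac{\dot\mu\,\partial_\mu\lambda_n}{d(d+1)}+\frac{2\dot\sigma\,\partial_\sigma\lambda_n}{d(d+2)} .
\label{eq:Cnm}
\end{equation}
This extends the formulas of \cite{Vinci2021} to the couplings between nonstationary modes.

We treat the block as a single mode with a bounded eigenvalue.
Its amplitude is the finite vector of moments $(2\pi i)^{-1}\oint s^lR\,ds$ around it, with $l$ smaller than its multiplicity.
Let $\|a\|$ be the sum of the moduli of all the amplitudes.
Integrating $s^lh$ around the block shows that the time derivative of these moments is a linear function of $a$, bounded by $C\|a\|$.

We shall need the size of the other rows.
If $\lambda$ is any other eigenvalue, Lemma~\ref{lem:spectrum} gives $|\lambda_j-\lambda|\gtrsim j(1+|j-j_*|)$ for some $j_*$ depending on $\lambda$.
With $b=1$ in general, and $b=2$ in the instantaneous basis, the off-diagonal entries obey
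\begin{equation}
|M_{nm}|\lesssim\frac{\sqrt n}{|\lambda_n-\lambda_m|^b}\quad(n\text{ real},\ m\ne n-1),\qquad
|M_{jm}|\lesssim\frac{j^2}{|\lambda_j-\lambda_m|^b}.
\label{eq:Mbound}
\end{equation}
The remaining entries are (Appendix~\ref{app:A})
\begin{equation}
M_{n,n-1}=2n\beta/\bsig+O(\sqrt n),\qquad M_{nn}=O(n),\qquad M_{jj}=(\kappa-1)\lambda_j+O(j).
\label{eq:Mspecial}
\end{equation}

\subsection{Domain of validity}

Put $\epsilon=\dot{\bsig}/\bsig$ and $q=\Sigma^2/\bsig^2$.
The two conditions are
\begin{displaymath}
\text{(A)}\quad \operatorname*{ess\,inf}_{[0,T]}\,(1+\epsilon)>0,\qquad\qquad
\text{(B)}\quad \max_{[0,T]}q<2 .
\end{displaymath}
In the instantaneous basis they reduce to \EqRef{eq:Domain}.

By a \emph{network} we mean finitely many populations whose $\mu$ and $\sigma^2$ are sums of Lipschitz external inputs and of linear combinations of the filtered rates $\hat\nu_i(t-\delta_i)$.
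Here $\delta_i\ge0$ and $\tau_i\,d\hat\nu_i/dt=\nu_i-\hat\nu_i$ with $\tau_i>0$, which describes exponentially distributed transmission delays \cite{Mattia2019}.
The histories of the $\hat\nu_i$ are Lipschitz.
Each population starts from the stationary density of its initial input.
The truncated network uses its own rates $\nu_N$ in the feedback.

\begin{theorem}\label{th:conv}
If (A) and (B) hold, then
\begin{equation}
\sup_{[0,T]}\left(|\nu_N-\nu|+\|p_N-p\|_{L^1}\right)\lesssim\varepsilon_N\equiv N^{-1/2}\log N .
\label{eq:Rate}
\end{equation}
The same bound holds for a network in the instantaneous basis, for large $N$, if along its exact solution every population satisfies (A), (B) and $\mu\ne\vmid$.
\end{theorem}

\begin{theorem}\label{th:div}
Take the instantaneous basis and write $\|\nu_N\|_\infty=\sup_{[0,T]}|\nu_N|$.

(i) If (A) holds and $\max q>2$, then $\limsup_N\|\nu_N\|_\infty^{1/N}>1$.

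(ii) Let the input be piecewise $C^2$.
Suppose that (A) and (B) hold up to a time $t_1\in[0,T)$, and that $\epsilon(t_1^+)<-1$.
Then $\limsup_NN^{-l}\|\nu_N\|_\infty=\infty$ for every $l$.

(iii) Consider the $C^1$ inputs with values in the interior of $K$ for which $\min(1+\epsilon)<0$ or $\max q>2$.
Among them, those with $\sup_N\|\nu_N\|_\infty=\infty$ form a dense $G_\delta$ set in the $C^1$ topology.
\end{theorem}

Part (ii) with $t_1=0$ covers every smooth ramp that starts from equilibrium with $d\sigma^2/dt<-2\sigma^2$, however short it is.
The failure can be cured by moving the basis differently.

\begin{corollary}\label{cor:fix}
Let $\mu(0)\ne\vmid$ and take $\theta(t)=(\mu(0),\Sigma(t))$.
Then \EqRef{eq:Rate} holds for every Lipschitz input with $\sigma>0$, including those whose mean crosses $\vmid$.
For large $N$ it also holds for every network, on any interval $[0,T]$ where the exact solution exists with $\sigma>0$.
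\end{corollary}

Indeed, in this basis $1+\epsilon=\sigma^2/\Sigma^2$ and $q=1$, so (A) and (B) always hold.
The network case is included in Sec.~\ref{sec:net}.

\section{Matching the truncation with a free diffusion}

\subsection{The discarded modes as a source}

The poles of $h$ are the discarded eigenvalues, with residues $h_m=-\sum_{n\ \mathrm{kept}}M_{mn}a_n$.
Sums over $m$ involving $h_m$ run over the discarded modes.
Discarded pairs have $j\gtrsim\sqrt N$.
Uniformly in $m_*$ and $j_*$,
\begin{displaymath}
\sum_{m>N}\frac1{\sqrt m\,(1+|m-m_*|)}+\sum_{j\ge c\sqrt N}\frac1{j\,(1+|j-j_*|)}\lesssim\varepsilon_N .
\end{displaymath}
Equations~\eqref{eq:Mbound} and \eqref{eq:Mspecial} then give
\begin{equation}
\sum_m|h_m/\lambda_m|\lesssim|a_N|+\varepsilon_N\|a\| .
\label{eq:hsum}
\end{equation}

We claim that
\begin{equation}
r=\sum_mh_m\phi_m .
\label{eq:Residual}
\end{equation}
Appendix~\ref{app:A} shows that $\|e^{x^2/2}\phi_m\|_{L^2}\lesssim1$.
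Since $\phi_m=(\LFP_\theta\phi_m-\Delta)/\lambda_m$, the series converges when tested on smooth functions whose derivatives grow polynomially at $-\infty$.
The same Appendix provides circles of diverging radius on which
\begin{equation}
\partial_{\bmu}D/D=O(k),\qquad \partial_{\bsig}D/D=-s/\bsig+O(k).
\label{eq:LogD}
\end{equation}
On these circles, for fixed $N$, $h$ tends to $(\kappa-1-\epsilon+\beta/\bsig)\sum a_n=0$.
The residue theorem yields $h=\sum h_m/(s-\lambda_m)$.
By \EqRef{eq:Overlap}, the two sides of \EqRef{eq:Residual} thus have the same pairing with every $\Psi(s)$.
They are equal by \EqRef{eq:Mellin} and the injectivity of the Mellin and Laplace transforms.

\subsection{An integral equation for the amplitudes}

Let $U(t,t')$ be the Gaussian propagator of \EqRef{eq:Langevin} on the whole line, without threshold.
Write $\tau=t-t'$.
The variance of $U$ is $q(t,t')\bsig^2(t)/2$, with
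\begin{equation}
q(t,t')=q(t)-e^{-2\tau}\,\Sigma^2(t')/\bsig^2(t).
\label{eq:qtt}
\end{equation}
Fix a smooth cutoff $\chi$, equal to $1$ for $v\le v_*$ and to $0$ for $v\ge v_*+1$, with $v_*$ large.
For a kept real mode define $g_n(t,t')=U^\dagger(t,t')\,\chi\psi_n(t)$.
We apply Duhamel's formula to $p_N$ from time $-1$, setting $p_N=p_0$, $\nu_N=\Phi$ and $h_m=0$ for $t<0$.
Since $a_n=\bk{\chi\psi_n}{p_N}$, we obtain
\begin{equation}
a_n(t)=f_n(t)-\int_{-1}^tG_n(t,t')\nu_N(t')\,dt'+T_n(t),\qquad
T_n=\sum_m\int_{-1}^tW_{nm}(t,t')h_m(t')\,dt',
\label{eq:Volterra}
\end{equation}
where $f_n=\bk{g_n(t,-1)}{p_0}$, $G_n=\bk{g_n}{\Delta}$ and $W_{nm}=\bk{g_n}{\phi_m(t')}$.
Only $T_n$ is an artifact of the truncation.
The kernels are estimated in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:kernels}
Suppose that $q(t,t')<2$ for $-1\le t'\le t\le T$, and let $b_n(\tau)=\sqrt n\,\tau e^{-cn\tau}+n^{-10}$.
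Then $|G_n|\lesssim b_n(\tau)$.
Under (A), $|W_{nm}|\lesssim b_n(\tau)/|\lambda_n-\lambda_m|$.
Under (B), $f_n=O(n^{-10})$.
\end{lemma}

By \EqRef{eq:qtt}, (B) implies the hypothesis on $q(t,t')$.

\subsection{Convergence of the firing rate}
\label{sec:conv}

For a kept real mode $n$ and a discarded mode $m$ we have $|\lambda_n-\lambda_m|\gtrsim(N+1-n)|\lambda_m|/N$.
Lemma~\ref{lem:kernels} and \EqRef{eq:hsum} give
\begin{equation}
|T_n(t)|\lesssim\frac{N}{N+1-n}\int_0^tb_n(\tau)\left(|a_N|+\varepsilon_N\|a\|\right)dt' .
\label{eq:Tn}
\end{equation}
Splitting the sum at $n=N/2$,
\begin{equation}
\sum_{n\le N}\frac{N\,b_n(\tau)}{N+1-n}\lesssim\tau^{-1/2}+N^{3/2}(\log N)\,\tau e^{-cN\tau/2}\lesssim\tau^{-2/3}.
\label{eq:KernelSum}
\end{equation}
For the complex modes we integrate their own equations.
They are damped at a rate at least $cj^2$ by \EqRef{eq:Mspecial}, and $|M_{jm}|\lesssim j/(1+|j-j_*|)$.
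Thus, for any $j_1$,
\begin{equation}
\sum_{j\ge j_1}|a_j(t)|\lesssim\int_0^te^{-cj_1^2\tau}\,\tau^{-1/2}\log(2+1/\tau)\,\|a\|\,dt' .
\label{eq:Complex}
\end{equation}
Adding the block, and regarding $f=(f_n)_{n\le N}$ as a vector supported on the real modes, we find
\begin{equation}
\|a(t)-f(t)\|\le C+C\int_0^t\tau^{-2/3}\|a(t')\|\,dt' .
\label{eq:Stability}
\end{equation}
So far we have used only (A) and $q(t,t')<2$.

In the norm $\sup_te^{-\Omega t}\|a(t)\|$, the integral operator in \EqRef{eq:Stability} is as small as we wish for large $\Omega$.
Under (B), $\|f\|$ is bounded, so $\|a\|\le C$ uniformly in $N$.
Since $\int b_n\,d\tau\lesssim n^{-3/2}$, Eqs.~\eqref{eq:Volterra} and \eqref{eq:Tn} give $|a_N|\lesssim N^{-1/2}$.
It follows that $\sum_n|T_n|\lesssim\varepsilon_N$.

Now let $a'$ belong to a truncation $N'>N$.
By Eqs.~\eqref{eq:Volterra} and \eqref{eq:Complex}, the modes that are not common to both truncations have total amplitude $O(\varepsilon_N)$.
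Subtracting the equations of the common modes,
\begin{displaymath}
\|a-a'\|\le C\varepsilon_N+C\int_0^t\tau^{-2/3}\|a-a'\|\,dt' .
\end{displaymath}
Hence $\|a-a'\|\lesssim\varepsilon_N$.
So $\nu_N$ and $p_N$ converge uniformly at this rate, the latter in $L^1$.
By Eqs.~\eqref{eq:hsum} and \eqref{eq:Residual}, $r\to0$ as a distribution.
The limit therefore solves \EqRef{eq:FP}, with a continuous $\nu$.

Such a solution is unique.
It is given by $p=U(t,-1)p_0-\int_{-1}^t\nu\,U\Delta\,dt'$, and $\partial_vp=0$ above threshold.
The jump relation for heat potentials then gives an equation of the second kind, as in first-passage theory \cite{Buonocore1987}:
\begin{displaymath}
\nu(t)=-\sigma^2(t)\left[\partial_vU(t,-1)p_0-\int_{-1}^t\nu(t')\,\partial_vU(t,t')\Delta\,dt'\right]_{v=\vthr}.
\end{displaymath}
The Gaussian $U\delta_{\vthr}$ has mean $\vthr+O(\tau)$ and variance $\asymp\tau$, so the kernel is $O(\tau^{-1/2})$.
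Uniqueness follows, and \EqRef{eq:Rate} is proved.
Its constant is uniform over inputs and bases with common ranges, Lipschitz constants and margins in (A) and (B).

\subsection{Networks of interacting populations}
\label{sec:net}

If the input is changed on $[0,t]$ by at most $\delta$, the mean and variance of $U(t,t')$ change by $O(\delta\tau)$.
The kernel above then changes by $O(\delta\tau^{-1/2})$, and the exact $\nu(t)$ changes by $O(\delta)$.

Run the truncated network as long as all its rates stay within a small $\delta_0$ of the exact ones.
Its inputs and working points are then within $C\delta_0$ of the exact ones, and so are their time derivatives.
Hence (A) and (B) hold uniformly, both in the instantaneous basis and in that of Corollary~\ref{cor:fix}.
Comparing each population with the exact response to the input it actually receives,
\begin{displaymath}
\max_i|\nu_{i,N}-\nu_i|(t)\le C\varepsilon_N+C\int_0^t\max_i|\nu_{i,N}-\nu_i|\,dt' .
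\end{displaymath}
By Gronwall's inequality the difference is $O(\varepsilon_N)$.
For large $N$ it never reaches $\delta_0$ and the amplitudes stay bounded, so the solution extends to $[0,T]$.
The $L^1$ bound follows from the Duhamel formula for $p$, because $U(t,t')\Delta$ and $U(t,-1)p_0$ change by $O(\delta)$ in $L^1$.
This completes the proofs of Theorem~\ref{th:conv} and Corollary~\ref{cor:fix}.

\section{Divergence outside the domain of validity}

From now on the basis is the instantaneous one.

\subsection{A density too broad for the basis}

Assume (A) and $\max q>2$.
By \EqRef{eq:qtt} we can shorten $T$ so that $q(T)>2$, while still $q(t,t')<2$ for $-1\le t'\le t\le T$.
Then \EqRef{eq:Stability} remains valid.
We first show that $f_n(T)$ grows exponentially.

Below the reset, $p_0$ is a multiple of the stationary Gaussian of \EqRef{eq:Langevin}, and everywhere it is bounded by such a multiple.
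Hence $U(T,-1)p_0\lesssim e^{-(x-x_0)^2/q(T)}$ for some $x_0$, with a matching lower bound as $x\to-\infty$.
Let $\varrho=\frac12-1/q(T)>0$ and $k=k_n$.
By Appendix~\ref{app:A}, $\psi_n$ equals $e^{x^2/2}Y$ times a constant of modulus $\asymp1$.

By \EqRef{eq:Ybounds}, the region $x\ge-k$ contributes at most $e^{\varrho k^2+O(k)}$ to $f_n(T)$.
For $x<-k$ the integrand has one sign.
By \EqRef{eq:Ylower}, this region contributes at least
\begin{displaymath}
\exp\left[\varrho(1+\delta)^2k^2-C\delta^{3/2}k^2-O(k)\right]
\end{displaymath}
in modulus, which dominates for small $\delta$.
Thus $|f_n(T)|\,\varsigma^{-n}\to\infty$ for some $\varsigma>1$.

Let $F_n=\sup_te^{-\Omega t}|f_n(t)|$.
For infinitely many $N$ we have $F_n\le F_N\varsigma^{n-N}$ for all $n\le N$.
For these $N$, the weighted norm of $f$ is at most $F_N\varsigma/(\varsigma-1)$.
If $\Omega$ was chosen large enough in terms of $\varsigma$, \EqRef{eq:Stability} bounds the weighted norm of $a-f$ by $C+F_N/4$.
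This holds for both truncations $N$ and $N-1$, so
\begin{displaymath}
\sup_te^{-\Omega t}|\nu_N-\nu_{N-1}|\ge F_N/2-C .
\end{displaymath}
This proves Theorem~\ref{th:div}(i).

\subsection{A variance that falls too fast}

Under the assumptions of Theorem~\ref{th:div}(ii), let $\epsilon^\pm=\epsilon(t_1^\pm)$ and $\gamma=-1-\epsilon^+>0$.
Note that $\epsilon^->-1$, and that $\nu(t_1)>0$ by the Hopf lemma.
Fix $L>3/\gamma$ and put
\begin{displaymath}
z=2N(t-t_1),\qquad Z=L\log N,\qquad E=e^{\gamma\max(z,0)} .
\end{displaymath}
We follow the solution up to the time $t_N$ at which $z=Z$.
Condition (B) holds until then for large $N$.
We call $-\log^2N\le z\le Z$ the \emph{window}.
The symbol $\Ot$ hides powers of $\log N$.

\subsubsection{Only the edge of the truncation amplifies}

Condition (A) enters Appendix~\ref{app:B} only through the factor $\mathcal B(u)$ of \EqRef{eq:B}.
Now $\int_{t'}^t(1+\epsilon)\ge c\tau-C(\log N)/N$, so
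\begin{displaymath}
\mathcal B(u)\le e^{-cn\tau}N^{C(1-u^2)}\le e^{-cn\tau}u^{-2C\log N}.
\end{displaymath}
The extra factor is harmless in that proof if $m-n\ge4C\log N$, or if $N\tau\gtrsim\log^2N$.
Let $J$ be the integer part of a large multiple of $\log N$.
The bound on $W_{nm}$ in Lemma~\ref{lem:kernels} then persists, unless $t'$ lies in the window and $n,m$ are real modes with
\begin{displaymath}
N-J<n\le N<m\le N+J .
\end{displaymath}
Let $e_n$ be the contribution of these \emph{edge} entries to $T_n$.

Define $\dot\lambda^\mu=\dot\mu\,\partial_\mu\lambda_N$, $\dot\lambda^\sigma=\dot\sigma\,\partial_\sigma\lambda_N$ and $\epsilon$ as step functions of $z$, evaluated at $t_1^\pm$ according to the sign of $z$.
By \EqRef{eq:Grad}, $\nabla_\theta\lambda_n$ varies only by $\Ot(1)$ over the window and the edge.
For $0\le w\le1$ set
\begin{displaymath}
\Lambda_w=\frac{\dot\lambda^\mu}{1+\sqrt w}+\dot\lambda^\sigma,\qquad \gamma_w=-1-\epsilon\,(1-w).
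\end{displaymath}
To compute an edge entry we use \EqRef{eq:Short}, and then \EqRef{eq:Interp} with $\phi=\phi_m(t')$, $\theta_0=\theta(t')$ and $\theta_1=\theta^*$.
This gives
\begin{displaymath}
W_{nm}=e^{\lambda_n\tau}\int_0^1u^{d-1}\frac{D_{\theta_u}(\lambda_n)}{D'(\lambda_n)}\,du+O(N^{-10}),\qquad d=2(m-n)+\Ot(N^{-1/2}).
\end{displaymath}
Here $\theta^*=\theta(t)+O(\tau^2)$, so
\begin{displaymath}
\theta_u-\theta(t)=-\int_{t'}^t\big((1-u)\dot\mu,\,(1-u^2)\dot\sigma\big)+O(\tau^2).
\end{displaymath}
Inserting \EqRef{eq:Taylor} and putting $w=u^2$,
\begin{equation}
W_{nm}=\frac1{4N}\int_0^1w^{m-n-1}(1-w)\left(\int_{z'}^z\Lambda_w\right)e^{\int_{z'}^z\gamma_w}\,dw+\Ot\!\left(\frac{E(t)}{N E(t')}\right).
\label{eq:Wedge}
\end{equation}
In particular $W_{nm}=\Ot(N^{-1/2})E(t)/E(t')$.

On the edge $|h_m|\lesssim N\|a\|$, and the window lasts a time $\Ot(1/N)$.
Hence $\sup\|e\|/E=\Ot(N^{-1/2})\sup\|a\|/E$.
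Equation~\eqref{eq:Stability} holds with $f+e$ in place of $f$, so $\|a(t)\|\lesssim1+\sup_{t'\le t}\|e\|$.
Together these give $\|a\|\lesssim E$.
Splitting the integral in \EqRef{eq:Stability} at the start of the window, we also get
\begin{equation}
\nu_N(t_N)=\sum_ne_n(t_N)+O(1)+\Ot(N^{-1/3})\sup\|e\| .
\label{eq:Output}
\end{equation}

\subsubsection{The source at the edge}

Call \emph{slow} the block, the real modes $n\le N^{2/5}$ and the pairs $j\le N^{1/5}$.
As in Sec.~\ref{sec:conv}, $|a_N|$ and $\sum|T_n|$ are $\Ot(N^{-1/2}E)$.
By Eqs.~\eqref{eq:Volterra} and \eqref{eq:Complex}, the other modes have total amplitude $\Ot(N^{-1/5}E)$.
Each slow amplitude obeys $|\dot a_n|\lesssim N^{2/5}E$, and there are $O(N^{2/5})$ of them.
With Theorem~\ref{th:conv} applied up to $t_1$, this shows that
\begin{equation}
\nu_N(t)=\nu(t_1)+\Ot(N^{-1/5}E)\qquad\text{for } -2\log^2N\le z\le Z .
\label{eq:NuWindow}
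\end{equation}

We next use \EqRef{eq:Mbound} with $b=2$.
Choose $c_1$ so that the pairs with $j<c_1\sqrt N$ have $|\lambda_j|\le N$.
Consider the rows of $M$ that belong to pairs with $j\ge c_1\sqrt N$ or to real modes $m>2N$.
The off-diagonal sums over these rows are $O(1)$ in every kept column, and $O(N^{-1/2})$ in the slow columns.
The total forcing of these rows is therefore $\Ot(N^{-1/5}E)$.
For the discarded rows this bounds $\sum|h_m|$.
The kept ones are damped at a rate $\gtrsim N$, so their total amplitude is $\Ot(N^{-6/5}E)$.

Let $X$ be the supremum of $|a_n|/E$ over $t\le t_N$ and over the real modes $N/2<n\le N$.
In a real row $N<m\le2N$, the entries are $O(N^{-3/2})$ for $n\le N/2$ and for $j<c_1\sqrt N$.
They are $O(N^{-1/2})$ for the other pairs.
Expanding \EqRef{eq:Cnm} in the slow columns and using \EqRef{eq:Mspecial},
\begin{equation}
h_m=-\nu_N\,\frac{\dot\mu\,\partial_\mu\lambda_m+2\dot\sigma\,\partial_\sigma\lambda_m}{\lambda_m^2}
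-2N\frac{\dot\sigma}{\sigma}\,a_N\,\delta_{m,N+1}+\Ot\big(N^{-17/10}+\sqrt N X\big)E .
\label{eq:hm}
\end{equation}
For $n>N/2$ it follows that $T_n=\Ot(N^{-27/10}+N^{-1/2}X)E$.
By \EqRef{eq:Gfine}, the other terms of \EqRef{eq:Volterra} are $O(N^{-5/2}E)$.
Hence $X=\Ot(N^{-5/2})$ and $T_n=\Ot(N^{-27/10}E)$.

Define
\begin{displaymath}
\eta(z)=\nu(t_1)\frac{\dot\lambda^\mu+2\dot\lambda^\sigma}{4N^2},\qquad y(z)=\int_{-\infty}^ze^{z'-z}\eta(z')\,dz' ,
\end{displaymath}
so that $y'+y=\eta$.
Times with $N\tau>\frac12\log^2N$ contribute negligibly to $\int G_N\nu_N\,dt'$.
For the others, Eqs.~\eqref{eq:Short}, \eqref{eq:ThetaStar} and \eqref{eq:Taylor} give
\begin{displaymath}
G_N=-e^{-2N\tau}\int_{t'}^tdt''\int_{t''}^t(\dot\lambda^\mu+2\dot\lambda^\sigma)+\Ot(N^{-2}).
\end{displaymath}
With \EqRef{eq:NuWindow}, this yields $a_N=y/(2N)+\Ot(N^{-27/10}E)$ in the window.
On the edge, \EqRef{eq:hm} then becomes
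\begin{equation}
h_m=-\eta-\epsilon\,y\,\delta_{m,N+1}+\Ot(N^{-17/10}E).
\label{eq:hedge}
\end{equation}

\subsubsection{The amplified term does not cancel}

Insert Eqs.~\eqref{eq:Wedge} and \eqref{eq:hedge} in the definition of $e_n$.
The sum over $m$ produces the factor
\begin{displaymath}
-w^{N-n}\left[\eta\,(1-w^J)+\epsilon(1-w)y\right]=-w^{N-n}\left[y'-\gamma_wy-\eta w^J\right].
\end{displaymath}
If $J\ge|\epsilon^+|Z$, then $w^Je^{\int\gamma_w}\le1$, and the last term contributes only $\Ot(N^{-3})$.
The rest can be integrated by parts in $z'$:
\begin{equation}
e_n(z)=-\frac1{8N^2}\int_0^1dw\,w^{N-n}\int_{-\infty}^z\Lambda_w(z')\,y(z')\,e^{\int_{z'}^z\gamma_w}\,dz'+\Ot\big(N^{-3}+N^{-16/5}E\big).
\label{eq:en}
\end{equation}
Since $\Lambda_wy=O(1/N)$, we have $\|e\|=\Ot(N^{-3}E)$.

For $z>0$ we have $\gamma_w=\gamma-(1+\gamma)w$.
At $z=Z$, the sum of \EqRef{eq:en} over $n$ is thus dominated by $w=O(1/Z)$.
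Laplace's method and \EqRef{eq:Output} give
\begin{equation}
\nu_N(t_N)=-\frac{N^{\gamma L-3}}{8(1+\gamma)L\log N}\,\big[N\mathcal A_N+o(1)\big],
\label{eq:Blowup}
\end{equation}
where
\begin{displaymath}
\mathcal A_N=\int_{-\infty}^\infty\Lambda_0\,y\,e^{\int_0^z(1+\epsilon)}dz
=\frac{\Lambda_0^-\eta^-}{1+\epsilon^-}+\Lambda_0^+\left[\frac{\eta^-}{1+\gamma}+\frac{\eta^+}{\gamma(1+\gamma)}\right].
\end{displaymath}
By \EqRef{eq:Grad} and $\dot\ell=-\epsilon\ell$, the quantity $N\mathcal A_N$ equals, up to $o(1)$, a fixed quadratic polynomial evaluated at $P(k_N\ell)$.
Its leading coefficient is $8\ell^2\nu(t_1)/\pi^2$ times
\begin{displaymath}
\frac{(\epsilon^-)^2}{1+\epsilon^-}+\frac{\epsilon^+\epsilon^-}{1+\gamma}+\frac{(\epsilon^+)^2}{\gamma(1+\gamma)}
=\frac1{1+\epsilon^-}+\frac1\gamma>0 .
\end{displaymath}
The function $P$ is not constant, since $\xi\ne0$.
Every tail of the sequence $k_N\ell$ is dense modulo $2\pi$, since $k_N\to\infty$ and $k_{N+1}-k_N\to0$.
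Therefore $\limsup N|\mathcal A_N|>0$.
As $L$ can be arbitrarily large, \EqRef{eq:Blowup} proves Theorem~\ref{th:div}(ii).

\subsection{Generic inputs}

For fixed $N$ the truncated equation is a linear system whose coefficients are continuous in $\theta$ and affine in $\dot\theta$.
So $\|\nu_N\|_\infty$ is a continuous function of the input in the $W^{1,1}$ norm.
In particular, each set $\{\sup_N\|\nu_N\|_\infty>l\}$ is open in $C^1$.
By Baire's theorem it suffices to show that it is dense among the inputs of Theorem~\ref{th:div}(iii).

Approximate $\dot\mu$ and $\epsilon$ uniformly by step functions, keeping the violation and avoiding the value $\epsilon=-1$.
Let $t_1$ be the first time with $\epsilon(t_1^+)<-1$, or $T$ if there is none.
If $\max_{[0,t_1]}q>2$, part (i) applies on $[0,t_1]$.
If this maximum is below $2$, part (ii) applies.
If it equals $2$, a small increase of $\epsilon$ lowers it, because $\dot q=2-2(1+\epsilon)q$.
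In every case $\|\nu_N\|_\infty>l$ for some $N$.
Smoothing the jumps over short enough intervals preserves this inequality.
This completes the proof of Theorem~\ref{th:div}.

\section{Conclusion}

For the LIF populations considered here, the thesis of \cite{Vinci2021} is correct in a precise sense.
Coefficients computed at equilibrium reproduce the nonlinear dynamics on finite time intervals to any accuracy, provided that the basis is moved suitably.
With the customary instantaneous basis this is guaranteed in the domain \eqref{eq:Domain}, and it generically fails outside the closure of that domain.
No speed limit applies to the mean input.

The limit on the variance is easily reached.
A sinusoidal modulation with relative amplitude $A$ and angular frequency $\omega$ satisfies (A) over a full period only if $A<2/\sqrt{4+\omega^2\taum^2}$.
For $\taum=20$~ms and a $100$~Hz oscillation this is about $16\%$.
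On the other hand, $d\sigma^2/dt\ge-\sigma^2$ implies both conditions, since then $\dot q\le2-q$.
Theorem~\ref{th:div} also applies to networks with positive delays, because their input is prescribed until the shortest delay has elapsed.

The two conditions have different origins.
Condition (B) concerns the tail of the true density.
It is the counterpart of Cram\'er's condition for Gram-Charlier series \cite{Cramer1946} and of Holway's criterion in kinetic theory \cite{Holway1964}.
Likewise, the cure in Corollary~\ref{cor:fix} is related to the time-dependent scaling of Hermite spectral methods \cite{Ma2005}.
Condition (A) is created by the truncation.
Without a threshold the coupling matrix is triangular, and discarding modes causes no error in the kept ones.
With threshold and reset, \EqRef{eq:Cnm} couples the modes in both directions.
A small error then appears at the edge, and a basis that contracts faster than $e^{-t}$ amplifies it.

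Earlier work tested low-order reductions numerically \cite{Schaffer2013,Augustin2017,Pietras2020,Vinci2025}, or treated constant inputs and their linear perturbations rigorously \cite{Falorsi2026}.
Our results concern the limit of many modes, so they do not contradict the observed accuracy of models with few modes.
They show that, outside the domain \eqref{eq:Domain}, adding modes is not a reliable way to improve such models.

Some questions remain open.
For smooth inputs that violate (A) we proved divergence generically, not for every input.
We did not treat the instantaneous basis across $\mu=\vmid$, near which complex pairs are observed to emerge from the real axis \cite{Falorsi2026}.
Refractory periods, lower barriers and unfiltered recurrent coupling are also outside our hypotheses.
The rate in \EqRef{eq:Rate} is not claimed to be optimal.

\appendix

\section{Derivation of the spectral estimates}
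\label{app:A}

Let $\omega(s)=2^{-s}\Gamma(\frac{1-s}2)/\sqrt\pi$ and $Y=e^{-x^2/2}\psi/\omega$.
Then $Y''=(x^2-k^2)Y$, and $Y$ decays at $-\infty$.
The values of the Hermite function at the origin \cite{Lebedev} give
\begin{displaymath}
Y(0)=\cos\frac{\pi s}2,\qquad Y'(0)=\tilde k\sin\frac{\pi s}2,\qquad \tilde k=\frac{2\,\Gamma(1-s/2)}{\Gamma((1-s)/2)} .
\end{displaymath}
We take $|k|$ large, with $\re k\ge0$, and fix a large constant $C_0$.

\emph{Outside the strip $|\im k|\le C_0$.}
Here the normalization of $Y$ is irrelevant.
Let $\zeta^2=-k^2$ with $\re\zeta\ge C_0$.
We have $Y'\bar Y=\int_{-\infty}^x[|Y'|^2+(x^2+\zeta^2)|Y|^2]$.
So $\im(Y'/Y)$ has the sign of $\im\zeta$, and $\re(Y'/Y)>0$ when $\re\zeta^2\ge0$.
Thus $|Y'/Y+\zeta|\ge|\zeta|/\sqrt2$.

Variation of constants from $\Xr-1$ then shows that, on $[\Xr,\Xt]$, $(Y,Y')$ is proportional to $(1,\zeta)e^{\zeta x}$ up to a relative error $O(e^{-2C_0}+1/|k|)$.
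Hence $|\rho|\le1/2$, and $D$ has no zeros in this region.
Moreover $\psi'(\Xt)$ and $\psi'(\Xr)$ are $O(k\psi(\Xt))$, which gives \EqRef{eq:LogD}.

\emph{Inside the strip.}
Stirling's formula gives $\tilde k=k+O(1/k)$.
Write $Y=\frac12\sum_\pm e^{\mp i\pi s/2}Y_\pm$, where $Y_\pm$ are the solutions with initial data $(1,\pm i\tilde k)$.
For bounded $x$, variation of constants gives $Y_\pm=e^{\pm ikx}+O(1/k)$ and $Y'_\pm=\pm ike^{\pm ikx}+O(1)$.
Therefore $D=\omega\bsig^{-s}\hat D$ with
\begin{equation}
\hat D=\tfrac12e^{\Xt^2/2}\sum_\pm e^{\mp i\pi s/2}F_\pm,\qquad
F_\pm=e^{\pm ik\Xt}\left(1-e^{\xi\mp ik\ell}\right)+O(1/k).
\label{eq:Dhat}
\end{equation}
The $\theta$-derivatives of the remainder are $O(1)$.
Its $k$-derivatives are $O(1/k)$ by Cauchy's estimate in a wider strip.

Fix $c_0<\min_K|\xi|/\ell$.
For $|\im k|\le c_0$ we have $|F_\pm|\asymp1$, and the zeros solve
\begin{displaymath}
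s=-(2n+1)+\frac1{i\pi}\log\frac{F_+}{F_-}.
\end{displaymath}
The last term is $O(k)$, has $s$-derivative $O(1/k)$, and equals $\frac2\pi\arg F_+$ on the real axis.
So there is exactly one zero for each large $n$, and it is real and simple, with $|\hat D'(\lambda_n)|\asymp1$.
Differentiating the equation in $\theta$ gives \EqRef{eq:Grad}.

For $c_0\le|\im k|\le C_0$, one exponential in \EqRef{eq:Dhat} exceeds the other by a factor at least $e^{\pi c_0\re k}$.
The dominant one multiplies $F_+$ when $\im k<0$.
The leading part of $F_+$ vanishes at $k=(2\pi j-i\xi)/\ell$.
Rouch\'e's theorem and implicit differentiation give family (c).
The remaining zeros lie in a bounded set and cannot meet the simple ones just labeled.
Their total multiplicity is therefore constant on $K$.
This proves Lemma~\ref{lem:spectrum}.

\emph{Circles and special entries.}
In the strip, \EqRef{eq:LogD} holds wherever $|\hat D|\gtrsim e^{\pi|\im s|/2}$.
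This is the case on the circles $|s-\lambda_n|=1/2$ and $|s-\lambda_j|=cj$.
It is also the case on the circles $|k|=\text{const}$ with $|k|\ell=\pi+O(1/|k|)$ modulo $2\pi$ that cross the real axis midway between two zeros, since $|F_\pm|\asymp1$ there.
These are the large circles used to prove \EqRef{eq:Residual}.

Integrating \EqRef{eq:h} over the small circles gives $M_{nn}=O(n)$ and $M_{jj}=\lambda_j(\dot{\bsig}-\beta)/\bsig+O(j)$.
Next, \EqRef{eq:Shift} gives $\partial_{\bsig}D=(s/\bsig)\,\omega\bsig^{-s}\hat D(s+2)$.
The last term of $M_{n,n-1}$ in \EqRef{eq:Trunc} is thus
\begin{displaymath}
\frac{\beta\lambda_n}{\bsig}\,\frac{\hat D(\lambda_n+2)}{(\lambda_n+2-\lambda_{n-1})\,\hat D'(\lambda_n)}=-\frac{\beta\lambda_n}{\bsig}\left[1+O(n^{-1/2})\right].
\end{displaymath}
Here we used that $\hat D=e^{\Xt^2/2}|F_+|\cos(\arg F_+-\pi s/2)$ on the real axis.
This proves \EqRef{eq:Mspecial}.

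Second derivatives of $\hat D(\lambda_n)$ in $\theta$, at fixed $s$, are $O(n)$.
For a point $\theta'=(\mu',\sigma')$ near $\theta$ we therefore have
\begin{equation}
\frac{D_{\theta'}(\lambda_n)}{D'(\lambda_n)}=\left(\frac{\sigma'}{\bsig}\right)^{|\lambda_n|}
\left[-\nabla_\theta\lambda_n\cdot(\theta'-\theta)+O\big(n|\theta'-\theta|^2\big)\right].
\label{eq:Taylor}
\end{equation}

\emph{Eigenfunctions.}
For a real mode, $\psi_n=e^{x^2/2}Y/\hat D'(\lambda_n)$, and $k|Y|+|Y'|\asymp k$ on bounded sets.
The identity $2\int_{-\infty}^0Y^2=(Y\partial_sY'-Y'\partial_sY)(0)$ gives $\int_{-\infty}^0Y^2\lesssim k$.
The differential equation then gives $\int_{-\infty}^0Y'^2\lesssim k^3$, so $|Y|\lesssim k$ for $x\le0$.
For $x\le-2k$ we compare $|Y|$ with the supersolution $e^{-x^2/4}$.
For $x\ge0$, the logarithmic derivative of $(k^2+x^2)Y^2+Y'^2$ is at most $1+2x$.
Altogether,
\begin{equation}
|Y|\lesssim k\min\big(1,e^{k^2-x^2/4}\big)\quad(x\le0),\qquad |Y|\lesssim e^{x^2}\quad(x\ge0).
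\label{eq:Ybounds}
\end{equation}

We also need a lower bound.
The function $Y^2+Y'^2/(k^2-x^2)$ increases as $x$ decreases from $0$.
So $Y^2+Y'^2\gtrsim1$ at $x=-\sqrt{k^2-1}$, and hence also at $x=-k$.
For $x\le-k$, $Y$ has no zeros, and the Riccati equation gives $0<Y'/Y\le1+\sqrt{(|x|+1)^2-k^2}$.
For fixed $\delta\in(0,1)$ and large $k$ it follows that
\begin{equation}
|Y|\ge e^{-C\delta^{3/2}k^2}\qquad\text{on }[-(1+\delta)k,-k].
\label{eq:Ylower}
\end{equation}

Finally, $\mathcal Y=e^{x^2/2}\phi_m$ solves the same equation as $Y$ on each side of the reset.
The boundary conditions give $|k\mathcal Y|+|\mathcal Y'|\lesssim1$ on $[\Xr,\Xt]$ and at $\Xr^-$.
For a real mode, $\mathcal Y$ is thus $O(1/k)$ times $Y$ below the reset.
For a complex mode, $\int_{-\infty}^{\Xr}|\mathcal Y|^2=\im(\mathcal Y'\bar{\mathcal Y})(\Xr^-)/(2\im\lambda_m)$.
In both cases $\|\mathcal Y\|_{L^2}\lesssim1$.

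\section{Derivation of the kernel estimates}
\label{app:B}

Here $\lambda_n$, $\psi_n$, $D'$ and $x$ refer to time $t$, while $\lambda_m$ and $\phi_m$ refer to time $t'$.
A \emph{free path} is a motion of the working point with $\alpha=\beta=0$.

\emph{Smooth sources.}
For smooth $f$ we have $\bk{\psi_n}{f}=\lambda_n^{-11}\bk{\psi_n}{\LFP_\theta^{11}f}$.
By \EqRef{eq:Ybounds} this is $O(n^{-10})$, provided the derivatives of $f$ are $O(e^{-x^2/q'})$ on the left, for some $q'<2$, and $O(e^{-2x^2})$ on the right.
Under (B) this applies to $f=\chi\,U(t,-1)p_0$, and gives the bound on $f_n$.
When $q(t,t')\ge1/4$ it applies to $f=\chi\,U\delta_v$, so $g_n(v)=O(n^{-10})$ for bounded $v$.
When $q(t,t')\le1/4$ it applies to $f=(1-\chi)U\delta_v$, so the cutoff can be removed.
In this last case \EqRef{eq:AlphaBeta} gives
\begin{equation}
g_n(t,t')=e^{\lambda_n\tau}\,\Psi_{\theta^*}(\lambda_n)/D'(\lambda_n)+O(n^{-10}),
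\label{eq:Short}
\end{equation}
uniformly for $v\le C$, with $v_*$ chosen large in terms of $C$.
Here $\theta^*=(\mu^*,\sigma^*)$ is the position at time $t'$ of the free path that ends at $\theta(t)$.
It satisfies $e^{-2\tau}\sigma^{*2}/\bsig^2(t)=1-q(t,t')\le e^{-c\tau}$.

\emph{The kernel $G_n$.}
The function $\psi_n$ takes equal values at $\Xt$ and $\Xr$, and its derivative is $O(\sqrt n)$ on bounded sets.
Let $\tilde\Delta$ be obtained from $\Delta$ by moving both points by $O(\tau)$.
For $t'\le t''\le t$, the preceding estimates give
\begin{equation}
|\bk{g_n(t,t'')}{\tilde\Delta}|\lesssim\sqrt n\,\tau\,e^{-cn(t-t'')}+n^{-10}.
\label{eq:Dipole}
\end{equation}
This contains the bound on $G_n$.
In the instantaneous basis, integrating the free path backwards gives
\begin{equation}
\theta^*-\theta(t)=\int_{t'}^tdt''\int_{t''}^t(\dot\mu,2\dot\sigma)+O(\tau^3).
\label{eq:ThetaStar}
\end{equation}
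The displacement is then $O(\tau^2)$, and the bound improves to
\begin{equation}
|G_n|\lesssim\sqrt n\,\tau^2e^{-cn\tau}+n^{-10}.
\label{eq:Gfine}
\end{equation}

\emph{Overlaps between different working points.}
Given $\theta_0$ and $\theta_1$, define $\theta_u$ by
\begin{displaymath}
\mu_u=\mu_0+u(\mu_1-\mu_0),\qquad \sigma_u^2=\sigma_0^2+u^2(\sigma_1^2-\sigma_0^2).
\end{displaymath}
By \EqRef{eq:Shift}, $\LFP_{\theta_0}^\dagger\Psi_{\theta_u}=(s+u\partial_u)\Psi_{\theta_u}$.
Suppose that $(\LFP_{\theta_0}-\lambda_m)\phi=\tilde\Delta$, where $\phi$ has a Gaussian tail and vanishes for large $v$.
Then $I(u)=\bk{\Psi_{\theta_u}(\lambda_n)}{\phi}$ obeys $uI'+dI=\bk{\Psi_{\theta_u}(\lambda_n)}{\tilde\Delta}$, with $d=\lambda_n-\lambda_m$.
Thus
\begin{equation}
I(1)=u_0^d\,I(u_0)+\int_{u_0}^1u^{d-1}\bk{\Psi_{\theta_u}(\lambda_n)}{\tilde\Delta}\,du .
\label{eq:Interp}
\end{equation}
If $\re d>0$ we can take $u_0=0$, and the first term disappears.

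\emph{The kernel $W_{nm}$.}
Let $\tilde\theta=(\tilde\mu,\tilde\sigma)$ be the free path that starts from $\theta(t')$, and put
\begin{displaymath}
S(t'')=\int_{t'}^{t''}\frac{\sigma^2}{\tilde\sigma^2}=t''-t'+\log\frac{\tilde\sigma(t'')}{\bsig(t')} .
\end{displaymath}
Let $\tilde\phi_m$ and $\tilde\Delta$ be the images of $\phi_m$ and $\Delta$, as measures, under the map $v\mapsto\tilde\mu+\tilde\sigma\,[v-\bmu(t')]/\bsig(t')$.
Direct substitution gives $(\LFP_{t''}-\partial_{t''})(e^{\lambda_mS}\tilde\phi_m)=\dot Se^{\lambda_mS}\tilde\Delta$.
Pairing with $g_n$,
\begin{equation}
W_{nm}=\int_{t'}^t\dot S\,e^{\lambda_mS}\bk{g_n(t,t'')}{\tilde\Delta}\,dt''+e^{\lambda_mS(t)}\bk{\psi_n}{\tilde\phi_m(t)} .
\label{eq:Wsplit}
\end{equation}
By \EqRef{eq:Dipole} and $-\re\lambda_m\asymp|\lambda_m|\gtrsim n$, the integral is $O(b_n/|\lambda_m|)$.

For the last term we use \EqRef{eq:Interp} with $\theta_0=\tilde\theta(t)$ and $\theta_1=\theta(t)$.
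The argument leading to \EqRef{eq:Dipole} gives
\begin{displaymath}
|\bk{\Psi_{\theta_u}(\lambda_n)}{\tilde\Delta}/D'(\lambda_n)|\lesssim\sqrt n\,\tau\,(\sigma_u/\bsig(t))^{|\lambda_n|}.
\end{displaymath}
If $\re d>0$, the last term of \EqRef{eq:Wsplit} is therefore at most $C\sqrt n\,\tau\int_0^1u^{\re d-1}\mathcal B(u)\,du$, where
\begin{equation}
\mathcal B(u)=e^{\lambda_nS(t)}\left(\frac{\sigma_u}{\bsig(t)}\right)^{|\lambda_n|}
=\left[(1-u^2)\,e^{-2\int_{t'}^t(1+\epsilon)}+u^2e^{-2S(t)}\right]^{|\lambda_n|/2}.
\label{eq:B}
\end{equation}
This is where the speed limit arises: under (A), $\mathcal B\le e^{-cn\tau}$.
The required bound follows whenever $\re d\gtrsim|\lambda_n-\lambda_m|$, the latter taken at equal times.
This covers all discarded pairs, and all real modes with $d\ge m-n$.

It remains to treat real modes with $d<m-n$.
Since $d\ge\frac32(m-n)-C\sqrt n\,\tau$, we then have $1\le m-n\lesssim\sqrt n\,\tau$.
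Hence $n\asymp m\asymp N$, $\tau\gtrsim N^{-1/2}$ and $|d|\lesssim\sqrt N\tau$.
Take $u_0=1/N$ in \EqRef{eq:Interp}.
The exponents $x^2/2$ associated with $\theta_{u_0}$ and $\theta_0$ differ by $O(1+|x|/N+x^2/N^2)$.
Applying \EqRef{eq:Ybounds} to both modes gives
\begin{displaymath}
|I(u_0)/D'(\lambda_n)|\le N^C(\sigma_{u_0}/\bsig(t))^{|\lambda_n|}.
\end{displaymath}
The last term of \EqRef{eq:Wsplit} is then at most $N^{C+C\sqrt N\tau}\max\mathcal B$.
This is $O(e^{-c\sqrt N})$ as soon as $\max\mathcal B\le N^Ce^{-cN\tau}$.
The proof of Lemma~\ref{lem:kernels} is complete.

\begin{thebibliography}{99}

\bibitem{Abbott1993} L. F. Abbott and C. van Vreeswijk, Phys. Rev. E \textbf{48}, 1483 (1993).

\bibitem{Knight1996} B. W. Knight, D. Manin, and L. Sirovich, in \emph{Symposium on Robotics and Cybernetics: Computational Engineering in Systems Applications} (Lille, France, 1996).

\bibitem{Brunel1999} N. Brunel and V. Hakim, Neural Comput. \textbf{11}, 1621 (1999).

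\bibitem{Knight2000} B. W. Knight, Neural Comput. \textbf{12}, 473 (2000).

\bibitem{Mattia2002} M. Mattia and P. Del Giudice, Phys. Rev. E \textbf{66}, 051917 (2002).

\bibitem{Schaffer2013} E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol. \textbf{9}, e1003301 (2013).

\bibitem{Mattia2016} M. Mattia, \emph{Low-dimensional firing rate dynamics of spiking neuron networks}, arXiv:1609.08855 (2016).

\bibitem{Augustin2017} M. Augustin, J. Ladenbauer, F. Baumann, and K. Obermayer, PLoS Comput. Biol. \textbf{13}, e1005545 (2017).

\bibitem{Pietras2020} B. Pietras, N. Gallice, and T. Schwalger, Phys. Rev. E \textbf{102}, 022407 (2020).

\bibitem{Vinci2025} G. V. Vinci, R. Benzi, and M. Mattia, \emph{Self-consistent moment dynamics for networks of spiking neurons}, arXiv:2507.05117 (2025).

\bibitem{Vinci2021} G. V. Vinci and M. Mattia, \emph{A `Rosetta stone' for the population dynamics of spiking neuron networks}, arXiv:2111.03621 (2021); Phys. Rev. E \textbf{110}, 034303 (2024). We refer to the 2021 version.

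\bibitem{Falorsi2026} L. Falorsi, G. V. Vinci, and M. Mattia, \emph{Spectral theory for population density dynamics of spiking neurons with refractoriness}, arXiv:2607.20699 (2026).

\bibitem{Lebedev} N. N. Lebedev, \emph{Special Functions and Their Applications} (Dover, New York, 1972), Chap.~10.

\bibitem{Siegert1951} A. J. F. Siegert, Phys. Rev. \textbf{81}, 617 (1951).

\bibitem{Mattia2019} M. Mattia, M. Biggio, A. Galluzzi, and M. Storace, PLoS Comput. Biol. \textbf{15}, e1007404 (2019).

\bibitem{Buonocore1987} A. Buonocore, A. G. Nobile, and L. M. Ricciardi, Adv. Appl. Probab. \textbf{19}, 784 (1987).

\bibitem{Cramer1946} H. Cram\'er, \emph{Mathematical Methods of Statistics} (Princeton University Press, Princeton, 1946).

\bibitem{Holway1964} L. H. Holway, Phys. Fluids \textbf{7}, 911 (1964).

\bibitem{Ma2005} H. Ma, W. Sun, and T. Tang, SIAM J. Numer. Anal. \textbf{43}, 58 (2005).

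\end{thebibliography}

\end{document}
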